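# SERIAL DICTATORSHIP, KY FAN MINIMAX INEQUALITY, AND THE EXISTENCE OF STRONG NASH EQUILIBRIA IN GENERALIZED GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a class of continuous $n$-player games on compact strategy sets that is closed under playing two games simultaneously with added payoffs, and under changing the unit of each player's payoff. We prove that all games in the class have strong Nash equilibria if and only if the class is serially dictatorial. This means that, for one fixed ordering of the players, every game has a profile at which no player could gain even by controlling all later players. No convexity is assumed. The theorem extends to generalized games with lower semicontinuous constraints and closed feasible sets, and a version holds for any family of permissible coalitions. As applications, we determine exactly which externality networks and families of coalitions guarantee an equilibrium in quasi-concave generalized games, in concave games with shared polyhedral constraints, and in finite games in pure or mixed strategies. The strategy sets in these classifications may have any size. We also correct recent existence and uniqueness theorems of Liu.

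**Keywords.** Generalized games; Ky Fan minimax inequality; Permissible coalitions; Serial dictatorship; Strong Nash equilibrium.

## 1. Introduction

The Ky Fan minimax inequality [1] and related fixed point theorems give Nash equilibria under continuity and concavity assumptions on the individual payoffs. This covers finite games in mixed strategies [2], generalized games [3], and games with a shared constraint [4]. Such assumptions have two useful features. They do not depend on the units in which each player's payoff is measured. They are also preserved when the same players play two games at once and add their payoffs.

A strong Nash equilibrium [5] is stable against joint deviations, and no comparable existence theorem is known for it. The general results impose conditions that link the coalitions. Examples are balancedness in Ichiishi [6] and Laraki [7], coalition consistency in Nessah and Tian [8], and the conditions of Scalzo [9]. Equilibria exist in concave games when the permissible coalitions form a partition [10], and in particular classes of congestion, connection and bottleneck games [11]–[14]. Dubey [15] showed that Nash equilibria of smooth games are typically inefficient. For recent work on multilateral deviations, see [16] and [17].

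Liu [18] proposed that continuity and joint quasi-concavity of the payoffs suffice for strong Nash equilibria in generalized games. This is false (Example 3.1), but it raises the question studied here: *which assumptions of the usual kind do guarantee a strong Nash equilibrium?*

The main results are as follows. Throughout (1) and (2), games have compact strategy sets and continuous payoffs, and any constraints are lower semicontinuous with a closed feasible set.

(1) If a class of games is closed under sums, then all its members have strong Nash equilibria if and only if there is *one* system of welfare weights, one vector per coalition, that supports an equilibrium in every member (Theorem 2.1).

(2) If the class is also closed under rescaling, the weights can be concentrated on a single member of each coalition. When all coalitions are permitted, this is serial dictatorship, and there are exactly $n!$ maximal classes of normal-form games (Theorems 2.2 and 2.3, Corollary 2.1).

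(3) We classify the networks and families of coalitions that guarantee an equilibrium in the standard models (Sections 3–5). For example, with unrestricted externalities, every finite game has a mixed profile stable against a given family of coalitions if and only if these coalitions are all singletons or all contain a common player.

The closest earlier result is that of Nessah and Tian [8], who describe the strong equilibria of a *single concave* game by welfare weights. What is new in (1) is that the weights are uniform over a class and that concavity is not needed.

Several ideas are borrowed. Additivity leads to linear weights in social choice and bargaining [19, 20], and independence of units leads to dictatorship in [21]. Those results concern a given choice rule, whereas we assume only that equilibria exist. Our use of the Shapley–Folkman lemma [22] follows its use in core convergence [23]. The analogous classification of families of coalitions for the core of partitioning games is due to Kaneko and Wooders [24].

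## 2. Uniform Weights and Serial Dictatorship

Let $N=\{1,\dots,n\}$. Let $\mathscr N$ be the family of all non-empty subsets of $N$, and fix a non-empty family $\mathscr C\subseteq\mathscr N$ of *permissible coalitions*. One definition covers all our models.

**Definition 2.1.** A *game* $\Gamma$ consists of

- a set $X$ of profiles and a non-empty set $\Delta\subseteq X$ of feasible profiles;
- a payoff map $u=(u_i)_{i\in N}:X\to\mathbb R^N$;
- for $S\in\mathscr N$ and $x\in\Delta$, a set $D_S(x)\subseteq X$ of profiles that $S$ can reach from $x$.

We require $x\in D_S(x)\subseteq D_T(x)$ whenever $S\subseteq T$. The game is *regular* if $X$ is a compact space, $\Delta$ is closed, $u$ is continuous, and each $D_S$ is lower semicontinuous (l.s.c.) on $\Delta$.

There are two main examples, both with $X=\prod_iX_i$.

(I) A *generalized game* $(X_i,F_i,u_i)_{i\in N}$, as in [18], has feasible strategy mappings $F_i:X\to2^{X_i}$. Write $F_S=\prod_{i\in S}F_i$ and $F=F_N$. Then
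$$\Delta=\{x\mid x\in F(x)\},\qquad D_S(x)=F_S(x)\times\{x_{-S}\}.$$
It is regular if the $X_i$ are compact, the $u_i$ are continuous, the $F_i$ are l.s.c., and $\Delta$ is non-empty and closed. Normal-form games are the case $F_i\equiv X_i$. They include finite games and their mixed extensions.

(II) A *game with a shared constraint* $C\subseteq X$ has
$$\Delta=C,\qquad D_S(x)=\{y\in C\mid y_{-S}=x_{-S}\}.$$
We call it *polyhedral* if $C$ and all $X_i$ are polytopes. A polyhedral game with continuous payoffs is regular. To see this, let $x^k\to x$ in $C$, $y\in D_S(x)$ and $0<t<1$. A defining inequality of $C$ that is active at $x$ holds at $x^k+t(y-x)$ for every $k$. One that is inactive at $x$ holds there for large $k$. Hence $x^k+t(y-x)\in D_S(x^k)$ for large $k$, and letting $t\to1$ gives lower semicontinuity.

**Definition 2.2.** Let $\varepsilon\ge0$. A profile $x\in\Delta$ is an *$\varepsilon$-equilibrium for $\mathscr C$* if there are no $S\in\mathscr C$ and $y\in D_S(x)$ with
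$$u_i(y)>u_i(x)+\varepsilon\quad\text{for all }i\in S.$$
For $\varepsilon=0$ we call $x$ a *$\mathscr C$-equilibrium*. An $\mathscr N$-equilibrium is a *strong Nash equilibrium*.

**Definition 2.3.** The *sum* of games $\Gamma'$ and $\Gamma''$ has profiles $X'\times X''$, feasible set $\Delta'\times\Delta''$, reachable sets $D'_S(x')\times D''_S(x'')$, and payoffs $u'(x')+u''(x'')$. For $w\in(0,\infty)^N$, the *rescaling* $w\Gamma$ is obtained by replacing each $u_i$ with $w_iu_i$.

Let $\Lambda$ be the compact set of systems $\lambda=(\lambda^S)_{S\in\mathscr C}$, where $\lambda^S$ is a probability vector on $S$. For a regular game, put
$$r_\lambda(\Gamma)=\inf_{x\in\Delta}\ \max_{S\in\mathscr C}\ \sup_{y\in D_S(x)}\ \sum_{i\in S}\lambda_i^S\,[u_i(y)-u_i(x)].\tag{2.1}$$
This number is non-negative, since $x\in D_S(x)$. It is continuous in $\lambda$, since $u$ is bounded. The function of $x$ being minimized is l.s.c., so the infimum is attained. Thus $r_\lambda(\Gamma)=0$ if and only if some $x\in\Delta$ solves the system of quasi-Ky Fan inequalities
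$$\sum_{i\in S}\lambda_i^S\,[u_i(y)-u_i(x)]\le0\qquad\forall S\in\mathscr C,\ \forall y\in D_S(x).\tag{2.2}$$
We call such an $x$ a *$\lambda$-equilibrium*. Every $\lambda$-equilibrium is a $\mathscr C$-equilibrium.

We use the Shapley–Folkman lemma [22]: if $G^1,\dots,G^p\subseteq\mathbb R^d$ are non-empty, then every point of $\mathrm{co}\sum_cG^c$ equals $\sum_cg^c$, where $g^c\in\mathrm{co}\,G^c$ for all $c$ and $g^c\in G^c$ for all but at most $d$ indices.

**Theorem 2.1.** *For a class $\mathscr G$ of regular games, the following are equivalent:*

*(i) every finite sum of members of $\mathscr G$ has a $\mathscr C$-equilibrium;*

*(ii) every finite sum of members of $\mathscr G$ has a $1$-equilibrium for $\mathscr C$;*

*(iii) there is $\lambda\in\Lambda$ such that every member of $\mathscr G$ has a $\lambda$-equilibrium.*

*Proof.* A tuple of $\lambda$-equilibria is a $\lambda$-equilibrium of the sum, so (iii) implies (i). Clearly (i) implies (ii).

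Suppose that (iii) fails. Then the open sets $\{\lambda\mid r_\lambda(\Gamma)>\delta\}$, for $\Gamma\in\mathscr G$ and $\delta>0$, cover $\Lambda$. By compactness there are $\Gamma_1,\dots,\Gamma_m\in\mathscr G$ and $\delta>0$ with
$$\max_{1\le t\le m}r_\lambda(\Gamma_t)>\delta\qquad\forall\lambda\in\Lambda.\tag{2.3}$$
Let $M$ bound the oscillation of every payoff function in these $m$ games. Put $L=1+nM$ and choose an integer $K>|\mathscr C|L/\delta$. Let $\Gamma$ be the sum of $K$ copies of each $\Gamma_t$, and index the $Km$ summands by $c$. We show that $\Gamma$ has no $1$-equilibrium.

Suppose that $x=(x^c)_c$ is one. For $S\in\mathscr C$, define
$$G_S^c=\big\{\big(u_i^c(y)-u_i^c(x^c)\big)_{i\in S}\ \big|\ y\in D_S^c(x^c)\big\},\qquad G_S=\sum_cG_S^c.$$
Each $G_S^c$ contains $0$, and no point of $G_S$ has all its coordinates greater than $1$.

Decompose a point of $\mathrm{co}\,G_S$ by the Shapley–Folkman lemma, and replace its at most $n$ exceptional terms by $0$. The result lies in $G_S$, and each coordinate has changed by at most $nM$. Therefore $\mathrm{co}\,G_S$ misses the open convex set $\{v\in\mathbb R^S\mid v_i>L\ \forall i\in S\}$. Separating the two sets gives a probability vector $\lambda^S$ on $S$ with $\langle\lambda^S,g\rangle\le L$ for all $g\in G_S$.

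Put $h_S^c=\sup\{\langle\lambda^S,g\rangle\mid g\in G_S^c\}\ge0$. Then $\sum_ch_S^c\le L$ for each $S$, and so
$$\sum_c\max_{S\in\mathscr C}h_S^c\le|\mathscr C|L.$$
Now apply (2.3) to $\lambda=(\lambda^S)_{S\in\mathscr C}$. For some $t$, each of the $K$ copies $c$ of $\Gamma_t$ has $\max_Sh_S^c>\delta$. Hence $K\delta<|\mathscr C|L$, a contradiction. Thus (ii) fails. □

A *selection* is a map $\rho:\mathscr C\to N$ with $\rho(S)\in S$. We call $\rho(S)$ the *representative* of $S$. A *$\rho$-equilibrium* is a profile $x\in\Delta$ such that
$$u_{\rho(S)}(y)\le u_{\rho(S)}(x)\qquad\forall S\in\mathscr C,\ \forall y\in D_S(x).$$
This is (2.2) with $\lambda^S$ concentrated at $\rho(S)$.

**Theorem 2.2.** *Let $\mathscr G$ be a class of regular games that is closed under rescaling. Then the conditions of Theorem 2.1 hold if and only if there is a selection $\rho$ such that every member of $\mathscr G$ has a $\rho$-equilibrium.*

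*Proof.* Sufficiency is a special case of (iii). For necessity, let
$$\Lambda_0=\{\lambda\in\Lambda\mid r_\lambda(\Gamma)=0\ \ \forall\Gamma\in\mathscr G\}.$$
This set is closed, and it is non-empty by (iii). For $\lambda\in\Lambda_0$ and $w\in(0,\infty)^N$, define $\lambda(w)\in\Lambda$ by
$$\lambda(w)_i^S=\frac{w_i\lambda_i^S}{\sum_{k\in S}w_k\lambda_k^S}.$$
A $\lambda$-equilibrium of $w\Gamma$ is a $\lambda(w)$-equilibrium of $\Gamma$, so $\lambda(w)\in\Lambda_0$. Take $w=(t,t^2,\dots,t^n)$ and let $t\downarrow0$. Then $\lambda(w)^S$ converges to the unit mass at $\rho(S)=\min\{i\in S\mid\lambda_i^S>0\}$. The limit belongs to $\Lambda_0$. □

**Definition 2.4.** Let $\sigma=(i_1,\dots,i_n)$ be an ordering of $N$, and put $N_k=\{i_k,\dots,i_n\}$. A profile $x\in\Delta$ is *$\sigma$-dictatorial* if
$$u_{i_k}(y)\le u_{i_k}(x)\qquad\forall k,\ \forall y\in D_{N_k}(x).$$

In a normal-form game, the first player then receives his largest payoff in the whole game. The second receives his largest payoff given the strategy of the first, and so on.

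**Theorem 2.3.** *Let $\mathscr G$ be a class of regular games that is closed under sums and rescaling. Every member of $\mathscr G$ has a strong Nash equilibrium if and only if there is an ordering $\sigma$ such that every member of $\mathscr G$ has a $\sigma$-dictatorial profile.*

*Proof.* Let $x$ be $\sigma$-dictatorial, and let $i_k$ be the first member of a coalition $S$. Then $D_S(x)\subseteq D_{N_k}(x)$, so no deviation of $S$ benefits $i_k$. Thus $x$ is a strong Nash equilibrium.

Conversely, apply Theorem 2.2 with $\mathscr C=\mathscr N$ to obtain $\rho$. Define $N_1=N$, $i_k=\rho(N_k)$ and $N_{k+1}=N_k\setminus\{i_k\}$. Every $\rho$-equilibrium is $\sigma$-dictatorial for $\sigma=(i_1,\dots,i_n)$. □

**Corollary 2.1.** *Consider the classes of regular $n$-player normal-form games that are closed under sums and rescaling and whose members all have strong Nash equilibria. Exactly $n!$ of them are maximal, namely the classes $\mathscr G_\sigma$ of games with a $\sigma$-dictatorial profile. Each of the classes considered lies in some $\mathscr G_\sigma$.*

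*Proof.* Each $\mathscr G_\sigma$ is closed under both operations. By Theorem 2.3, it remains to show that these classes are pairwise incomparable. If $\sigma\ne\tau$, some player $i$ precedes some player $k$ in $\sigma$ and follows him in $\tau$. Let $i$ choose $x_i\in\{0,1\}$, and give every other player a single strategy. Put $u_i=-x_i$, $u_k=x_i$, and all other payoffs equal to $0$. This game belongs to $\mathscr G_\sigma\setminus\mathscr G_\tau$. □

**Remark 2.1.** Neither closure assumption can be dropped. Two-player zero-sum games that are continuous and concave–convex on compact convex sets have strong Nash equilibria and are closed under sums. Their rescalings also have strong Nash equilibria and are closed under rescaling. Both classes contain the mixed extension of matching pennies, which has no dictatorial profile.

## 3. Existence of Strong Nash Equilibria in Generalized Games

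We begin with the statements in [18].

**Example 3.1.** Let $X_1=X_2=[0,1]$, $F_i\equiv X_i$, and
$$u_1=2x_2-x_1^2,\qquad u_2=2x_1-x_2^2.$$
The payoffs are concave, and the map $(-\partial_iu_i)_i=2x$ is Lipschitz and strongly monotone. The only Nash equilibrium is $(0,0)$, and both players prefer $(1,1)$. Hence Theorems 4.2, 4.3, 5.2 and 5.3 and Corollary 4.1 of [18] are false. The proof of Theorem 4.2 there selects one point that is least preferred for all players and all coalitions simultaneously, and such a point need not exist.

A *network* is a family $A=(A_i)_{i\in N}$ with $i\in A_i\subseteq N$. We view it as a digraph with an arc $j\to i$ whenever $j\in A_i\setminus\{i\}$. A game is *on $A$* if each $u_i$ depends only on $(x_j)_{j\in A_i}$. Its constraints are unrestricted by $A$. Sums and rescalings of games on $A$ are again on $A$.

**Definition 3.1.** For a selection $\rho$, put $R=\rho(\mathscr C)$. The *block* of $i\in R$ is
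$$B_i=\bigcup\{S\cap A_i\mid S\in\mathscr C,\ \rho(S)=i\}.$$
Note that $i\in B_i$. We call $\rho$ a *delegation* if the blocks are pairwise disjoint.

We will use the following observation repeatedly. If $\rho(S)=i$ and $y_{-S}=x_{-S}$, then $y$ and $(y_{B_i},x_{-B_i})$ agree on $A_i$. Hence
$$u_i(y)=u_i(y_{B_i},x_{-B_i}).\tag{3.1}$$

Call a generalized game *quasi-concave* if each $X_i$ is a non-empty compact convex subset of a Hausdorff topological vector space, each $u_i$ is continuous and quasi-concave on $X$, and one of the following holds:

(H1) each $F_i$ has non-empty convex values and open lower sections $\{x\mid y_i\in F_i(x)\}$, and $\Delta$ is closed;

(H2) the spaces are Euclidean, and each $F_i$ is continuous with non-empty compact convex values.

Case (H1) is the setting of [18, Theorem 4.2], and (H2) is the classical setting of [3].

We also define one particular game on $A$, the *spatial game*. Player $j$ chooses $x_j$ in the simplex spanned by the unit vectors $e_i\in\mathbb R^N$ with $j\in A_i$. The payoffs are
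$$u_i(x)=-\sum_{j\in A_i}\|x_j-e_i\|^2.$$

**Theorem 3.1.** *For a network $A$ and a family $\mathscr C$, the following are equivalent:*

*(i) there is a delegation;*

*(ii) every quasi-concave generalized game on $A$ has a $\mathscr C$-equilibrium;*

*(iii) every normal-form game on $A$ with linear payoffs and strategy sets $[0,1]^{m_i}$, for arbitrary $m_i$, has a $\mathscr C$-equilibrium;*

*(iv) the spatial game on $A$ has a $\mathscr C$-equilibrium.*

*Proof.* (i)⇒(ii). Let $\rho$ be a delegation. By (3.1), it suffices to find $x\in\Delta$ with
$$u_i(y_{B_i},x_{-B_i})\le u_i(x)\qquad\forall i\in R,\ \forall y_{B_i}\in F_{B_i}(x).\tag{3.2}$$

Under (H2), assign to $x$ the product of the sets of maximizers in (3.2) and the sets $F_j(x)$ for the players $j$ in no block. Berge's maximum theorem and Kakutani's theorem give a fixed point, which satisfies (3.2).

Under (H1), we use a partition of unity, as in [25]. If no $x\in\Delta$ satisfies (3.2), then $X$ is covered by the open sets
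$$U(y)=\{x\notin\Delta\mid y\in F(x)\},$$
$$V(i,y)=\{x\mid y_{B_i}\in F_{B_i}(x),\ u_i(y_{B_i},x_{-B_i})>u_i(x)\},$$
where $y\in X$ and $i\in R$. Take a finite subcover, with associated points $y^1,\dots,y^m$, and a subordinate partition of unity $f_1,\dots,f_m$. Put $J_k=N$ if the $k$th set is $U(y^k)$, and $J_k=B_i$ if it is $V(i,y^k)$. The formula
$$g_j(x)=x_j+\sum_{k:\,j\in J_k}f_k(x)(y_j^k-x_j)$$
defines a continuous self-map of the polytope $\prod_j\mathrm{co}\{y_j^1,\dots,y_j^m\}$. Let $x$ be a fixed point, and call $k$ *active* if $f_k(x)>0$.

If some active set is of type $U$, then $x\notin\Delta$. But in that case each $x_j$ is a convex combination of points $y_j^k\in F_j(x)$, so $x\in\Delta$, a contradiction.

Otherwise, choose an active set $V(i,y^k)$. Since the blocks are disjoint, $x_{B_i}$ is a convex combination of the points $y^l_{B_i}$ with $l$ active and $J_l=B_i$. Each of these points gives player $i$ more than $u_i(x)$ against $x_{-B_i}$. This contradicts quasi-concavity.

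Clearly (ii) implies (iii) and (iv).

(iii)⇒(i). The class in (iii) is closed under sums and rescaling. Theorem 2.2 gives a selection $\rho$ such that each of its members has a $\rho$-equilibrium. Suppose that $j\in B_i\cap B_k$ with $i\ne k$. Take $X_j=[0,1]$, $u_i=x_j$, $u_k=-x_j$, and all other payoffs zero. A $\rho$-equilibrium would have both $x_j=1$ and $x_j=0$. Hence $\rho$ is a delegation.

(iv)⇒(i). Let $x$ be a $\mathscr C$-equilibrium of the spatial game. By concavity and separation, for each $S\in\mathscr C$ there is a probability vector $\lambda^S$ such that $x_S$ maximizes $\sum_{i\in S}\lambda_i^Su_i(\cdot,x_{-S})$. Let $\rho(S)$ be the least element of the support of $\lambda^S$.

The objective is separable in the $x_j$. So for $j\in S\cap A_{\rho(S)}$, the vector $x_j$ is a positive multiple of $\sum_{i\in S:\,j\in A_i}\lambda_i^Se_i$. Thus $\rho(S)$ is the least element of the support of $x_j$. This element depends only on $j$, so $j$ lies in at most one block. □

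When externalities are unrestricted, one real variable per player already forces the criterion. The *components* of $\mathscr C$ are those of the graph that joins two coalitions when they intersect.

**Theorem 3.2.** *Every normal-form game with $X_i=[0,1]$ and continuous concave payoffs has a $\mathscr C$-equilibrium if and only if the coalitions in each component of $\mathscr C$ have a common player.*

*Proof.* If $A_i=N$ for all $i$, a selection is a delegation exactly when it is constant on components. Sufficiency therefore follows from Theorem 3.1.

Suppose that some component has no common player. We claim that there are $S,T_1,\dots,T_m\in\mathscr C$ with empty intersection and distinct players $j_k\in S\cap T_k$.

- If the component contains two disjoint coalitions, let $T_1,S,T_2$ be the first three members of a shortest path between them. Then $T_1\cap T_2=\emptyset$, and any $j_k\in S\cap T_k$ will do.
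- Otherwise, take a minimal subfamily $S,T_1,\dots,T_m$ with empty intersection. Here $m\ge2$. Let $j_k$ belong to all its members except $T_{k+1}$, with indices modulo $m$. These players exist by minimality and are distinct.

Put $c_{ik}=0$ if $i\in T_k$ and $c_{ik}=1$ otherwise, and let
$$u_i=-\sum_{k=1}^m(x_{j_k}-c_{ik})^2.$$
If $x_{j_k}>0$, all members of $T_k$ gain by setting $x_{j_k}=0$. If all $x_{j_k}$ vanish, let $S$ set them all equal to $1/m$. Every $i\in S$ has some $c_{ik}=1$, and so gains at least $2/m-m/m^2>0$. Thus there is no $\mathscr C$-equilibrium. □

We turn to shared constraints. Here a coalition can help its representative by moving a variable that does not enter his payoff, and the answer changes.

**Definition 3.2.** The *access digraph* of a selection $\rho$ has vertex set $R$. It has an arc $k\to i$, for $k\ne i$, if some coalition with representative $i$ meets $B_k$.

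A *leader* of a subfamily $\mathscr A\subseteq\mathscr C$ is a player $i\in\bigcup\mathscr A$ such that every member of $\mathscr A$ that meets $\bigcup\{S\cap A_i\mid i\in S\in\mathscr A\}$ contains $i$.

**Theorem 3.3.** *For a network $A$ and a family $\mathscr C$, the following are equivalent:*

*(i) every non-empty subfamily of $\mathscr C$ has a leader;*

*(ii) some selection has an acyclic access digraph;*

*(iii) every polyhedral game on $A$ with continuous concave payoffs has a $\mathscr C$-equilibrium;*

*(iv) every game on $A$ with compact convex strategy sets in Hausdorff topological vector spaces, a non-empty compact convex shared constraint, and continuous concave payoffs has an $\varepsilon$-equilibrium for $\mathscr C$ for every $\varepsilon>0$.*

*Proof.* Condition (ii) says that $R$ can be listed as $i_1,\dots,i_m$ so that
$$\rho(S)=i_s\ \text{ and }\ S\cap B_{i_t}\ne\emptyset\quad\Longrightarrow\quad s\le t.\tag{3.3}$$

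(i)⇒(ii). Make a leader $i_1$ of $\mathscr C$ the representative of all coalitions that contain him. Delete these coalitions and repeat. The coalitions remaining after step $t$ miss $B_{i_t}$, which gives (3.3).

(ii)⇒(i). Let $\mathscr A\ne\emptyset$, and let $i$ be the first element of $\rho(\mathscr A)$ in the list. By (3.3), every member of $\mathscr A$ that meets $B_i$ has representative $i$. This applies in particular to the members that contain $i$, so $\bigcup\{S\cap A_i\mid i\in S\in\mathscr A\}\subseteq B_i$. Hence $i$ is a leader.

(ii)⇒(iii), (iv). We use weights as in Rosen [4], but on widely separated scales. For $0<\eta<1$ and $x,y\in C$, put
$$\varphi(y,x)=\sum_{t=1}^m\eta^t\big[u_{i_t}(y_{B_{i_t}},x_{-B_{i_t}})-u_{i_t}(x)\big].$$
This function is concave in $y$, continuous in $x$, and zero on the diagonal. By the Ky Fan minimax inequality [1], there is $x\in C$ with $\varphi(y,x)\le0$ for all $y\in C$.

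Let $\rho(S)=i_s$ and $y\in D_S(x)$. The terms with $t<s$ vanish by (3.3). The term with $t=s$ equals $\eta^s[u_{i_s}(y)-u_{i_s}(x)]$ by (3.1). If $M$ bounds the oscillations of the payoffs on $X$, it follows that
$$u_{i_s}(y)-u_{i_s}(x)\le \frac{M\eta}{1-\eta}.$$
Letting $\eta\to0$ proves (iv). It also shows that the infimum in (2.1) is zero for the weights given by $\rho$. A polyhedral game is regular, so the infimum is attained, and (iii) follows.

(iii) or (iv) ⇒ (ii). Polyhedral games on $A$ with linear payoffs are closed under sums and rescaling. By Theorem 2.2, they all have $\rho$-equilibria for some selection $\rho$. Suppose that its access digraph has a cycle $k_1\to\dots\to k_p\to k_1$, with $p\ge2$. With indices modulo $p$, there are players $j_t$ and coalitions $S_t,T_t$, both represented by $k_t$, such that
$$j_t\in T_t\cap A_{k_t},\qquad j_{t-1}\in S_t.$$

Give player $k_t$ a variable $a_t\in[0,1]$ and player $j_t$ a variable $b_t\in[0,1]$. A player may hold several variables or none. Impose the shared constraint $\sum_t(a_t+b_t)=1$. Let $u_{k_t}=a_t+2b_t$, and let all other payoffs be zero. This is a game on $A$.

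If $a_t>0$, then $T_t$ benefits $k_t$ by moving mass from $a_t$ to $b_t$. If $b_{t-1}>0$, then $S_t$ benefits $k_t$ by moving mass from $b_{t-1}$ to $a_t$. So all variables vanish at a $\rho$-equilibrium, which contradicts the constraint. □

The same method treats games with positive externalities, such as games of public good provision.

**Theorem 3.4.** *Consider the normal-form games on $A$ with strategy sets $[0,1]^{m_i}$, for arbitrary $m_i$, in which each $u_i$ is continuous, quasi-concave in $x_i$, and non-decreasing in $x_j$ for $j\ne i$. They all have $\mathscr C$-equilibria if and only if some selection satisfies $B_i\cap R=\{i\}$ for all $i\in R$.*

*Proof.* Given such a selection, fix the players outside $R$ at their largest strategies. Take a Nash equilibrium of the resulting game among the players of $R$. If $\rho(S)=i$, the members of $S\cap A_i$ other than $i$ lie outside $R$, so their deviations cannot raise $u_i$. The profile is therefore a $\rho$-equilibrium.

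Conversely, apply Theorem 2.2 to the subclass with linear payoffs. If $k\in B_i\cap R$ with $k\ne i$, the game with $X_k=[0,1]$, $u_k=-x_k$, $u_i=x_k$ and all other payoffs zero has no $\rho$-equilibrium. □

## 4. Existence of Strong Nash Equilibria in Finite Games

Payoffs in a mixed extension need not be quasi-concave in the joint strategy of a coalition, so Theorem 3.1 does not apply. The *influence digraph* of a delegation has vertex set $R$, with an arc $k\to i$ for $k\ne i$ whenever $B_k\cap A_i\ne\emptyset$.

**Theorem 4.1.** *Let $A$ be a network.*

*(a) Every finite game on $A$ has a $\mathscr C$-equilibrium in pure strategies if and only if some delegation has an acyclic influence digraph.*

*(b) The mixed extension of every finite game on $A$ has a $\mathscr C$-equilibrium if and only if there is a delegation such that $B_i=\{i\}$ for every $i$ on a cycle of its influence digraph.*

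*Proof.* *Sufficiency.* Fix arbitrary actions for the players in no block. Treat the strongly connected components of the influence digraph in topological order. The payoff of a representative depends only on the fixed players, the blocks of earlier components, and the blocks of his own component.

For a component $\{i\}$, choose a pure profile on $B_i$ that maximizes the expected payoff of $i$. Larger components occur only in (b). Their blocks are singletons, and we choose a mixed Nash equilibrium among their members. By (3.1), the result is a $\rho$-equilibrium.

*Necessity.* In (a), Theorem 2.2 applies directly. In (b), we apply it to the class of mixed extensions. This is legitimate because taking marginals maps the mixed extension of a sum onto the sum of the mixed extensions, preserves payoffs, and maps reachable sets onto reachable sets. In either case we obtain a selection $\rho$ for which all the games have $\rho$-equilibria.

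In the games below, every player has actions $a_j\in\{0,1\}$, and unspecified payoffs are zero. If $j\in B_i\cap B_k$ with $i\ne k$, the game $u_i=a_j$, $u_k=-a_j$ has no $\rho$-equilibrium, pure or mixed. So $\rho$ is a delegation.

Let $k_1\to\dots\to k_p\to k_1$ be a cycle of its influence digraph. Choose $j_t\in B_{k_t}\cap A_{k_{t+1}}$. These players are distinct. Put
$$u_{k_t}=\mathbf 1[a_{j_t}=a_{j_{t-1}}]\qquad(2\le t\le p).$$
At a $\rho$-equilibrium in which $j_1$ plays a pure action, $j_2,\dots,j_p$ must all play that action.

For (a), let $u_{k_1}=\mathbf 1[a_{j_1}\ne a_{j_p}]$. At a pure $\rho$-equilibrium, $k_1$ would receive $0$, although a change of $a_{j_1}$ gives him $1$. So there is no cycle.

For (b), suppose that $B_{k_1}\ne\{k_1\}$. Then there are $S$ with $\rho(S)=k_1$ and $\ell\ne j_1$ such that $j_1,\ell\in S\cap A_{k_1}$. Indeed, take $\ell=k_1$ if $j_1\ne k_1$, and otherwise take any $\ell\in B_{k_1}\setminus\{k_1\}$. As in team games [26], we exploit the inability of two players to correlate. Let
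$$u_{k_1}=\mathbf 1[a_{j_1}=a_\ell\ne a_{j_p}].$$
Let $\alpha,\beta,q$ be the probabilities that $j_1,\ell,j_p$ play $1$. The payoff of $k_1$ is
$$\alpha\beta(1-q)+(1-\alpha)(1-\beta)q.$$
For every $q$, its maximum over $(\alpha,\beta)$ is attained only at $(0,0)$ or $(1,1)$. Thus $j_1$ plays a pure action at a $\rho$-equilibrium, and $j_p$ copies it. Then $k_1$ receives $0$, although $S$ can give him $1$. This contradiction proves (b). □

**Corollary 4.1.** *The mixed extension of every finite $n$-player game has a $\mathscr C$-equilibrium if and only if all members of $\mathscr C$ are singletons or all contain a common player.*

*Proof.* Take $A_i=N$ for all $i$. The blocks of a delegation are the unions of the components of $\mathscr C$, and its influence digraph is complete. So either there is one block, whose representative lies in every coalition, or all blocks must be singletons. □

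The criteria differ in computational difficulty. The next result is proved in Appendix 1.

**Proposition 4.1.** *Let $A$ and $\mathscr C$ be given as lists. The criterion in Theorem 3.3 can be decided in polynomial time. Deciding the criterion in Theorem 3.1, or that in Theorem 4.1(b), is NP-complete.*

## 5. Uniqueness of Strong Nash Equilibria

When all singletons are permissible, the criteria simplify. This gives the correct scope of [18, Theorem 5.3].

**Theorem 5.1.** *Assume that $\mathscr C$ contains all singletons. The following are equivalent:*

*(i) there is a delegation;*

*(ii) every $S\in\mathscr C$ has a member $i$ with $S\cap A_i=\{i\}$;*

*(iii) every normal-form game on $A$ has exactly one $\mathscr C$-equilibrium, provided that its strategy sets are compact, convex and Euclidean, its payoffs are concave and continuously differentiable, and $(-\nabla_{x_i}u_i)_{i\in N}$ is strongly monotone.*

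*Proof.* Every player represents his own singleton. So a selection is a delegation exactly when all blocks are singletons, and (i) and (ii) are equivalent.

Under (ii), the $\mathscr C$-equilibria are exactly the Nash equilibria. These are the solutions of a strongly monotone variational inequality, which has exactly one solution [27, Theorem 2.3.3(b)]. Thus (iii) holds.

If (ii) fails for $S$, let $X_i=[0,1]$ and $u_i=-x_i^2+2\sum_{j\in A_i\setminus\{i\}}x_j$. The only Nash equilibrium is $0$. Every member of $S$ gains at least $1$ when all members switch to $1$. So (iii) fails. □

**Corollary 5.1.** *Let $2\le k\le n$, and let $\mathscr C$ consist of all coalitions of size at most $k$.*

*(a) The existence statements in Theorems 3.1 and 4.1(b), and statement (iii) of Theorem 5.1, hold if and only if $A$ has no directed cycle of length at most $k$.*

*(b) The existence statements for shared constraints in Theorem 3.3 hold if and only if $A$ has no directed cycle at all.*

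*Proof.* A coalition violates condition (ii) of Theorem 5.1 exactly when each of its members has an in-neighbour in it. Such a coalition contains a cycle, and the vertex set of a cycle is such a coalition. All blocks of a delegation are singletons here, so (a) follows.

For (b), suppose first that $A$ is acyclic. For a non-empty subfamily $\mathscr A$, the first player of $\bigcup\mathscr A$ in a topological order is a leader. Conversely, let $Z$ be the vertex set of a cycle, and let $\mathscr A$ consist of the singletons and pairs in $Z$. Each $i\in Z$ has an in-neighbour $j\in Z$. The coalition $\{j\}$ meets $\{i,j\}\cap A_i$ and omits $i$, so $\mathscr A$ has no leader. □

## 6. Concluding Remarks

Theorem 2.3 restricts every existence theorem for strong Nash equilibria in regular games whose hypotheses survive sums and changes of units. Such a theorem can hold only if its games are serially dictatorial in one common order. An existence theorem with more content must give up one of the two closure properties, as the zero-sum case does. The proof uses the fact that a coalition can deviate in some summands and keep the status quo in the others. Blocking in Scarf's $\alpha$-core [28] lacks this feature, so the argument does not apply to it.

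Two questions are left open. First, the spatial game shows that the criterion of Theorem 3.1 is already necessary when the dimension of each $X_j$ equals the number of other players affected by $j$. Theorem 3.2 settles dimension one for unrestricted externalities. We have not classified general networks in lower dimensions. Second, for shared constraints that are not polyhedral, Theorem 3.3 characterizes only the existence of $\varepsilon$-equilibria for all $\varepsilon>0$.

## Appendix 1

*Proof of Proposition 4.1.* For Theorem 3.3, repeatedly find a leader and delete the coalitions containing him. If no coalition remains, condition (ii) of that theorem holds. If the procedure stops earlier, condition (i) fails. Each step takes polynomial time.

The other two problems are in NP, with a selection as certificate. We reduce from 3-SAT. Given a formula, introduce

- two players $a$ and $b$;
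- a player $\ell$ for each occurrence of a literal in a clause;
- a player $q=\{\ell,\ell'\}$ for each pair of complementary occurrences in different clauses.

Define
$$A_a=A_b=\{a,b\},\qquad A_q=\{q,a\},\qquad A_\ell=\{\ell\}\cup\{q\mid\ell\in q\}.$$
Let $\mathscr C$ consist of $\{a\}$, $\{b\}$, and, for each clause $c$, the coalition $S_c=\{a,b\}\cup\bigcup_{\ell\in c}A_\ell$.

Every selection has $a\in B_a$ and $b\in B_b$. If $\rho(S_c)=a$, then $b\in B_a$. If $\rho(S_c)$ is $b$ or some $q$, then its block contains $a$. Hence a delegation must select an occurrence $\ell$ from each clause, and then $B_\ell=A_\ell$. These blocks are disjoint exactly when no two selected occurrences are complementary. Thus a delegation exists if and only if the formula is satisfiable.

In such a delegation, no arc of the influence digraph enters a selected occurrence, because $A_\ell=B_\ell$. The only cycle is $a\to b\to a$, and its blocks are singletons. So the criterion of Theorem 4.1(b) is also equivalent to satisfiability. □
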